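\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\textit{Proof\,:}}{ $\square$\par}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\T}{\mathbb{T}}

\begin{document}
\title{The size of unavoidable elementary trapping sets of regular LDPC codes with large row weight and girth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the smallest $(a,b)$ elementary trapping set (ETS) with $\frac ba<\beta$ can be made in a $(\gamma,\lambda)$-regular LDPC code with $m$ check nodes, large row weight and large girth. Fix $\gamma\ge3$ and a real number $0<\beta<\gamma-2$, and let $\lambda$ be sufficiently large. We prove that every such code whose girth is large enough in terms of $\lambda$ contains an ETS with $\frac ba<\beta$ and $a=O(m\lambda^{-2/(\gamma-2-\beta)})$. This is tight up to a constant factor: for every girth, there are long codes in which every trapping set with this ratio has at least this order of size. At the cost of a power of $\log\lambda$, the upper bound holds as soon as the girth exceeds $4\lceil 2/(\gamma-2-\beta)\rceil$. In particular, for $\frac ba<1$, $\gamma\ge4$ and length $n$, the optimum at large girth has order $n\lambda^{-(\gamma-1)/(\gamma-3)}$. For $\gamma\geq5$, no regular code of girth at least 6 exceeds it by more than a power of $\log\lambda$.
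\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} error floor of a low-density parity-check (LDPC) code is attributed mainly to subgraphs of its Tanner graph called \emph{trapping sets}. A set of $a$ variable nodes is an $(a,b)$ trapping set if exactly $b$ check nodes have an odd number of neighbors in it. It is an elementary trapping set (ETS) if no check node has more than two neighbors in it. ETSs with a small ratio $\frac ba$ are regarded as the most harmful, and a designer wants the smallest of them to be as large as possible.

We write $\gamma$, $\lambda$, $n$, $m$ and $g$ for the column weight, row weight, length, number of check nodes and girth. In \cite{AS}, Amirzade and Sadeghi bound the size of ETSs with $\frac ba<1$ from below. They obtain $a\ge2\gamma-1$ for $g=8$ and $a>(\gamma-2)^k$ for $g=2(2k+1)$. In \cite{HB}, lower bounds are given for each fixed $b$, and in \cite{DB} cages are used to build trapping sets that meet such bounds in many cases. In \cite{Xiong,Zhao}, the bounds are raised by forbidding further subgraphs. These results describe the worst code of a class and involve neither $n$ nor $\lambda$. In \cite{MSW}, average numbers of trapping sets are computed for random ensembles. None of these works limits what the \emph{best} code can achieve. In particular, they leave open whether large girth and careful design can do much better than a random choice.

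In this paper we answer this question for large row weight. Fix $\gamma\ge3$ and a real number $0<\beta<\gamma-2$, and put
\begin{equation}\label{theta}
\theta=\frac{\gamma-2-\beta}{2}.
\end{equation}
Let $a_\beta(G)$ be the size of the smallest ETS with $\frac ba<\beta$ in a Tanner graph $G$. We prove that there are constants $\delta,C>0$, depending only on $\gamma$ and $\beta$, such that the following hold for all sufficiently large $\lambda$.
\begin{itemize}
\item Every $(\gamma,\lambda)$-regular $G$ of girth at least some $g_0(\gamma,\beta,\lambda)$ has $a_\beta(G)\le Cm\lambda^{-1/\theta}$ (Theorem \ref{large}).
\item Every $G$ with column weight $\gamma$, row weights between $\lambda$ and $2\lambda$, and girth greater than $4\lceil1/\theta\rceil$ has $a_\beta(G)\le m\lambda^{-1/\theta}(\log\lambda)^C$ (Theorem \ref{small}). For $\beta\le\gamma-4$, girth 6 suffices.
\item For every $g$ and every sufficiently large $m$ divisible by $\gamma$, some $(\gamma,\lambda)$-regular $G$ of girth at least $g$ has $a_\beta(G)>\delta m\lambda^{-1/\theta}$ (Theorem \ref{lower}).
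\end{itemize}
The third statement is a standard random construction. The two upper bounds are our contribution.

The closest earlier results are in extremal combinatorics. Feige's hypergraph Moore bound \cite{Feige} concerns codewords, that is, $b=0$. It was proved up to logarithmic factors in \cite{GKM,HKM} and in full in \cite{BKNPW,SH}. If $\beta$ is an integer and $m\ge\lambda^{1/\theta}$, one can discard $\beta$ edges at each variable node and apply \cite{SH}. This gives a trapping set with $b\le\beta a$ and $a=O(m\lambda^{-1/\theta}\log\lambda)$, but the set need not be elementary. Small subgraphs and subhypergraphs of prescribed average or minimum degree are studied in \cite{JST,HJJS,KW}, up to polylogarithmic factors and with no upper restriction on the degrees. In \cite{JST2}, 2-regular subhypergraphs of linear hypergraphs, which are ETSs with $b=0$, are found when $\lambda$ grows with $m$. Our theorems give elementary sets, allow every real $\beta\in(0,\gamma-2)$, apply at constant rate, and lose no logarithm when the girth is large.

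We use several known ideas. ETSs are grown by attaching paths in the search algorithm of \cite{HB2}. The evenly spaced attachments along our paths are modeled on the balanced trees of Bukh and Conlon \cite{BC}, as used in \cite{JST}. The auxiliary graph in Section IV is a variant of the Kikuchi graph of \cite{GKM}, pruned in the spirit of \cite{HKM}. The analysis of a local algorithm through conditional independence on a tree follows the approach of \cite{LW,HW}.

Section II contains definitions and two elementary lemmas. Section III gives the random construction. Sections IV and V prove the upper bounds for fixed girth and for large girth. Section VI specializes the results to $\frac ba<1$, and Section VII concludes.

\section{Preliminaries}
A Tanner graph is a simple bipartite graph on $n$ variable nodes (VNs) and $m$ check nodes (CNs). It is variable-regular if every VN has degree $\gamma$, and $(\gamma,\lambda)$-regular if in addition every CN has degree $\lambda$. In the latter case $\gamma n=\lambda m$. For a set $S$ of VNs, $N(S)$ is its set of neighbors. If $S$ is an ETS, $\sat(S)$ is the number of its satisfied CNs, those with two neighbors in $S$. This is the number of edges of the normal graph of $S$.

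Throughout, $\gamma\ge3$ and $0<\beta<\gamma-2$ are fixed, $\theta$ is given by (\ref{theta}), and
\[
L=\log\lambda,\qquad t=\lceil L\rceil .
\]
Logarithms are natural. Implicit constants depend only on $\gamma$ and $\beta$, and $o(1)$ refers to $\lambda\to\infty$.

\begin{lemma}\label{basic}
In a variable-regular Tanner graph the following hold.

\noindent$(i)$ An $(a,b)$ ETS $S$ has $b<\beta a$ if and only if $\sat(S)>(1+\theta)a$.

\noindent$(ii)$ In a smallest such ETS, every VN has more than $1+\theta$ satisfied neighbors.
\end{lemma}
\begin{pf}
$(i)$ Counting edges gives $b=\gamma a-2\,\sat(S)$, and $\gamma-\beta=2+2\theta$.

$(ii)$ Removing a VN with at most $1+\theta$ satisfied neighbors preserves the strict inequality in $(i)$, which the empty set does not satisfy.
\end{pf}

\begin{Definition}
A \emph{comb} is a non-backtracking walk $c_0,v_1,c_1,\dots,v_t,c_t$, where the $v_j$ are VNs, together with an ordering of the other $\gamma-2$ neighbors of each $v_j$. The walk is its \emph{spine} and the other neighbors are its \emph{teeth}. A comb has $(\gamma-1)t+1\le\gamma t$ positions for CNs, called \emph{slots}. It is \emph{proper} if they hold distinct CNs.
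\end{Definition}

\begin{lemma}\label{attach}
Let $S$ be an ETS or the empty set. Suppose that $r$ teeth of a proper comb have exactly one neighbor in $S$, and that its other CNs lie outside $N(S)$. Adding the VNs of the comb to $S$ gives an ETS with $|S|+t$ VNs and $\sat(S)+t-1+r$ satisfied CNs.
\end{lemma}
\begin{pf}
The $t$ VNs are distinct, and they are not in $S$ because the spine avoids $N(S)$. The $r$ teeth and $c_1,\dots,c_{t-1}$ get degree two. The other CNs of the comb get degree one.
\end{pf}

We therefore have to attach combs with slightly more than $\theta t$ such teeth on average, without ever using a CN a third time.

\section{Lower bounds for the size of ETSs attained by regular LDPC codes with any girth}
To obtain exact regularity and any prescribed girth, we use the local lemma for permutations.

\begin{Theorem}\label{lll}
\cite{ES,HS} Take finitely many independent uniformly random permutations of finite sets, and a family of events, each of which prescribes some of their values. Write $B\sim B'$ if two distinct events involve a common argument or a common value of the same permutation. Suppose there are numbers $x_B\in[0,1)$ with $\Pr[B]\le x_B\prod_{B'\sim B}(1-x_{B'})$ for all $B$. Then with positive probability none of the events occurs.
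\end{Theorem}

\begin{Theorem}\label{lower}
There are $\delta,C>0$, depending only on $\gamma$ and $\beta$, with the following property. Let $\lambda\ge2$, let $g\ge6$ be even, and let $M\ge(C\lambda)^{g/2-2}$ be an integer. Then some $(\gamma,\lambda)$-regular Tanner graph with $m=\gamma M$ and girth at least $g$ has no $(a,b)$ trapping set, elementary or not, with $b\le\beta a$ and $1\le a\le\delta m\lambda^{-1/\theta}$.
\end{Theorem}
\begin{pf}
Let the parity-check matrix be a $\gamma\times\lambda$ array of independent random $M\times M$ permutation matrices, so that $n=\lambda M$. The \emph{excess} of a set $S$ of $a$ VNs is $\gamma a-|N(S)|$. A trapping set has $|N(S)|\le(\gamma a+b)/2$, so $b\le\beta a$ implies excess at least $(1+\theta)a$. The VNs of a cycle of length $2a$ have excess at least $a$. It suffices to avoid two kinds of sets: those with $a\le\delta m\lambda^{-1/\theta}$ and excess at least $(1+\theta)a$, and those with $a<g/2$ and excess at least $a$. For small $\delta$ and large $C$, both kinds have $a\le M/2$.

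Reveal the $\gamma a$ edges at $S$ one by one. Each ends in a previously reached CN with conditional probability at most $2a/M$. So the excess is at least $y$ with probability at most $2^{\gamma a}(2a/M)^y$. Since $\binom na\le(e\lambda M/a)^a$, the expected numbers of sets of size $a$ of the two kinds are at most
\[
\big(2^{\gamma+1}e(2\delta\gamma)^\theta\big)^a\qquad\text{and}\qquad\big(2^{\gamma+1}e\lambda\big)^a .
\]

A bad event $B$ specifies all edges at a set of $a_B$ VNs so as to make it one of these kinds. Put $x_B=e^{a_B}\Pr[B]$. The permutations have $\gamma n$ arguments and $\gamma n$ values, and $B$ involves $\gamma a_B$ of each. By symmetry, the sum of $x_B$ over the events involving a given argument, or a given value, is $\frac1n\sum_Ba_Bx_B$.

The first kind contributes at most $1/(8\gamma)$ to this sum if $\delta$ is small. With $C_0=2^{\gamma+2}e^2$, the second kind contributes at most $2(C_0\lambda)^{g/2-1}/(\lambda M)\le2C_0^2/C\le1/(8\gamma)$ if $C$ is large. Using $1-x\ge e^{-2x}$ for $x\le\frac12$, we obtain
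\[
\prod_{B'\sim B}(1-x_{B'})\ge\exp\Big(-2\cdot\frac{2\gamma a_B}{4\gamma}\Big)=e^{-a_B}.
\]
Theorem \ref{lll} now applies.
\end{pf}

\section{Upper bounds for the size of ETSs of variable-regular LDPC codes with fixed girth}
In this section $\lambda$ is large, $s=\lceil1/\theta\rceil$, and $G$ is a variable-regular Tanner graph with CN degrees in $[\lambda,2\lambda]$ and girth greater than $4s$. Thus, for each $k\le s$, two CNs are joined by at most one non-backtracking walk with $k$ VNs. In the first part we bound the overlaps between combs. In the second part we chain combs into an ETS.

\subsection{Overlaps between combs}
Choose a random comb as follows. Start from a uniformly random edge $c_0v_1$. At each $v_j$, order its other $\gamma-1$ neighbors at random and let the last be $c_j$. Then choose $v_{j+1}$ uniformly among the other neighbors of $c_j$. Let $w(P)$ be the probability of obtaining the comb $P$. Every edge of the random comb is uniformly distributed in $G$. Together with the girth assumption, this gives two facts.
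\begin{itemize}
\item[(F1)] A given slot holds a given CN with probability at most $2/m$.
\item[(F2)] Condition on the comb up to $c_j$. Then $v_{j+1}$ is a given VN with probability at most $(\lambda-1)^{-1}$. For $k\ge1$, a given tooth of $v_{j+k}$, or $c_{j+k}$, is a given CN with probability at most $(\lambda-1)^{-\min(k,s)}$.
\end{itemize}
By (F2), $m\ge(\lambda-1)^s$, and the comb is proper with probability at least $1-(\gamma t)^2/(\lambda-1)=1-o(1)$. Put
\[
r=\lfloor\theta t\rfloor+3,\qquad\vartheta=r/t,\qquad\Gamma=t^{8\gamma},\qquad p=\big(\Gamma/(\lambda-1)\big)^{1/\vartheta}.
\]
Since $\theta<\vartheta\le\theta+3/t$, we have
\begin{equation}\label{pbounds}
2\vartheta\le\gamma-2,\qquad s\vartheta\ge1,\qquad 1/m\le p\le\lambda^{-1/\theta}L^{O(1)}.
\end{equation}

Call the first $\lfloor\vartheta j\rfloor-\lfloor\vartheta(j-1)\rfloor$ teeth of $v_j$ \emph{inputs}, and the last $\lfloor\vartheta j+\frac12\rfloor-\lfloor\vartheta(j-1)+\frac12\rfloor$ teeth \emph{outputs}. The identity $\lfloor x\rfloor+\lfloor x+\frac12\rfloor=\lfloor2x\rfloor$ shows that these two numbers sum to at most $\lceil2\vartheta\rceil\le\gamma-2$. So a proper comb $P$ has disjoint sets $I(P)$ and $O(P)$ of $r$ inputs and $r$ outputs. Any $u$ consecutive VNs carry at most $\vartheta u+1$ inputs and at most $\vartheta u+1$ outputs.

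\begin{lemma}\label{overlap}
For every CN $c$ and every set $F$ of $r$ CNs,
\[
\sum_Q w(Q)\,p^{-|I(Q)\cap F|}\le\frac1{t^4pm},
\]
where $Q$ runs over the proper combs that contain $c$ but not as an input. The same holds with outputs in place of inputs.
\end{lemma}
\begin{pf}
Let $k=|I(Q)\cap F|$. Mark the slot of $c$ and the $k$ input slots that hold members of $F$. There are at most $\gamma t\,r^{2k}$ choices for the marked slots and their contents. Fix one choice and let $\pi$ be the probability that the random comb agrees with it. If $k=0$, then $\pi\le2/m$. Suppose that $k\ge1$.

Regard the comb as an abstract tree, and call the marked slots \emph{known}. Whenever two known slots are joined by a path with at most $s$ VNs, declare these VNs and all their slots known. Repeat until nothing changes, and let $u$ be the number of known VNs. The VNs of each such path are determined by the CNs at its ends. Hence there are at most $(\gamma!)^u$ possible contents for the known nodes.

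The known nodes form, say, $q$ connected pieces. Each piece is a single marked slot, or a run of consecutive VNs with all their slots. The spacing of the inputs gives
\begin{equation}\label{kq}
k\le q+\vartheta u .
\end{equation}

Fix the contents of the known nodes and reveal the comb from left to right. The first slot of the first piece is correct with probability at most $2/m$. The path between two consecutive pieces has at least $s+1$ VNs, and at most one of them has been revealed when the earlier piece is complete. By (F2), the first slot of each later piece is therefore correct with conditional probability at most $(\lambda-1)^{-s}\le p/\Gamma$. Each known VN comes after the first slot of its piece, and is correct with conditional probability at most $(\lambda-1)^{-1}=p^\vartheta/\Gamma$. Thus, with $h=q-1+u$,
\[
\pi\le\frac2m\,p^{\,q-1+\vartheta u}\Big(\frac{\gamma!}\Gamma\Big)^{h}.
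\]
There are at least two marks, so $h\ge1$, and (\ref{kq}) gives $k\le\gamma h$. Using (\ref{kq}) again, we get $\pi\le\frac2mp^{k-1}(\gamma!/\Gamma)^{k/\gamma}$. The sum in the lemma is therefore at most
\[
\frac{2\gamma t}{pm}\Big(p+\sum_{k\ge1}\big(r^2(\gamma!)^{1/\gamma}t^{-8}\big)^k\Big)=\frac{O(t^{-5})}{pm}.
\]
The proof for outputs is identical.
\end{pf}

\subsection{Chaining the combs}
\begin{Theorem}\label{small}
There are $C$ and $\lambda_0$, depending only on $\gamma$ and $\beta$, with the following property. Let $\lambda\ge\lambda_0$, and let $G$ have column weight $\gamma$, row weights in $[\lambda,2\lambda]$ and girth greater than $4\lceil1/\theta\rceil$. Then
\[
a_\beta(G)\le m\lambda^{-1/\theta}(\log\lambda)^C .
\]
\end{Theorem}
\begin{pf}
For a set $X$ of CNs, let $\mu(X)=p^{|X|}(1-p)^{m-|X|}$. We build a bipartite multigraph $K$, each side of which is a copy of the family of all sets of CNs. For every proper comb $P$ and every set $W$ of CNs outside $P$, join $W\cup I(P)$ on the left to $W\cup O(P)$ on the right. The two ends have the same size. Give this edge the \emph{rate} $w(P)p^{-r}$, and let its \emph{weight} be its rate times the value of $\mu$ at either end.

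For fixed $P$, the weights sum to $w(P)(1-p)^{(\gamma-1)t+1-r}$. They are proportional to the law of a random set $W$ that contains each CN outside $P$ independently with probability $p$. In particular, the total weight of $K$ is $1-o(1)$.

For a vertex $X$ of $K$ and a CN $c\notin X$, the \emph{load} of $c$ at $X$ is the total rate of the edges at $X$ whose comb contains $c$. Fix $P$ and a CN $c$ of $P$ that is not an input. A comb $Q$ can occur at the left vertex $W\cup I(P)$ only if $I(Q)\setminus I(P)\subseteq W$. This has probability at most $p^{r-|I(Q)\cap I(P)|}$. By Lemma \ref{overlap}, the expected load of $c$ at this vertex is at most $1/(t^4pm)$. The same holds on the right.

Put $R=\lceil10pm\rceil+r$ and $z=2\gamma tR$. By (\ref{pbounds}), $z=O(t^2pm)$. We prune $K$ in three steps.
\begin{itemize}
\item Delete the edges with $|W|>10pm$. By Markov's inequality, their weight is at most $1/10$.
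\item Delete each edge that has an end $X$ at which some CN of its comb outside $X$ has load at least $1/(10z)$, loads being measured in the original $K$. By Markov's inequality, their weight is at most $2\gamma t\cdot10z/(t^4pm)=o(1)$.
\item Repeatedly delete any vertex $X$ whose remaining edges have total rate less than $1/10$. Each deletion removes weight at most $\mu(X)/10$, so the total loss is at most $1/5$.
\end{itemize}
Positive weight remains. Every remaining vertex $X$ has $|X|\le R$ and total rate at least $1/10$. Each CN outside $X$ lies in the combs of remaining edges at $X$ of total rate less than $1/(10z)$. Hence, for any set $Z$ of at most $z$ CNs, some remaining edge at $X$ has a comb that avoids $Z\setminus X$.

Walk $R$ steps $X_0,X_1,\dots,X_R$ in the pruned graph. At each step, choose the edge in this way, with $Z$ consisting of $X_0$ and all CNs of the earlier combs. The $k$th comb meets $X_{k-1}$ in $r$ teeth, which leave the current set. All its other CNs are new, and $r$ of its new teeth enter the current set. A CN that has left never returns. So every CN lies in at most two combs, and if it lies in two, it is a tooth of both. The combs have no common VN, since the CNs on each spine are new.

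The VNs of the combs therefore form an ETS $S$ of size $Rt$. Each of the $Rr$ CNs that leave the current set is satisfied, unless it belongs to $X_0$. Thus
\[
\sat(S)\ge R(t-1)+Rr-|X_0|\ge R(t+r-2)>(1+\theta)Rt .
\]
By Lemma \ref{basic}, $a_\beta(G)\le Rt=O(t^2pm)$, and (\ref{pbounds}) completes the proof.
\end{pf}

\section{Upper bounds for the size of ETSs of regular LDPC codes with large girth}
The walk in Section IV keeps the number of usable unsatisfied CNs constant. To remove the logarithms we let this number grow. When a fraction $p$ of all CNs is usable, we attach combs with about $\vartheta t$ attachments, where $\lambda p^\vartheta$ is a constant. The early combs have $\vartheta<\theta$ and cause a deficit. We show that the deficit is repaid when $p$ is only a constant multiple of $\lambda^{-1/\theta}$. The three parts of this section define the growth process, prove an independence property for it, and choose its parameters.

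\subsection{The growth process}
The process runs on any variable-regular Tanner graph, finite or infinite, with CN degrees at most $\lambda$ and no cycle of length at most $4t$. Its \emph{state} consists of a set $S$ of VNs and a set of \emph{spent} CNs, both initially empty. We use the following terms.
\begin{itemize}
\item A VN is \emph{fresh} if it has no spent neighbor.
\item A CN is \emph{open} if it is unspent and has exactly one neighbor in $S$.
\item A CN is \emph{blank} if it is unspent, has no neighbor in $S$, and has at most $\lambda/2$ neighbors that are not fresh.
\end{itemize}

Each round has a deterministic \emph{plan}. This consists of integers $0\le i_j\le\gamma-2$ and $K_j\ge1$ for $1\le j\le t$, with $K_0=1$. In each round, every node receives a new independent uniform label in $[0,1]$, and every CN is independently \emph{active} with probability $\eta=(\gamma\lambda)^{-2t-1}$.

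Each active blank CN is the root of a \emph{search}, which uses the state at the start of the round. Let $A_0$ consist of the root. In step $j=1,\dots,t$, the members of $A_{j-1}$ become \emph{heads}. Let $F_j$ be the set of fresh VNs that are adjacent to $A_{j-1}$ and at distance $2j-1$ from the root. A member of $F_j$ is \emph{suitable} if, of its $\gamma-1$ neighbors away from the root, $i_j$ are open and the rest are blank. If fewer than $K_j$ VNs are suitable, the search fails and stops. Otherwise, take the $K_j$ suitable VNs with the smallest labels. From each, take the blank neighbor away from the root with the smallest label. These CNs form $A_j$.

If all $t$ steps succeed, the path from the root to the member of $A_t$ with the smallest label is the spine of a proper comb. This comb is \emph{accepted} unless one of its CNs is a head of another search or lies in the comb of another search. At the end of the round, all heads become spent and the VNs of the accepted combs join $S$.

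By Lemma \ref{attach}, $S$ remains elementary. No VN of $S$ is fresh, and an open CN never becomes a head. With $r=\sum_ji_j$, each accepted comb changes the counts as follows:
\begin{equation}\label{counts}
\Delta|S|=t,\qquad\Delta\sat(S)=t-1+r,\qquad\Delta\#\{\text{open CNs}\}=(\gamma-2)t+1-2r .
\end{equation}
For the last equality, $r$ open CNs become satisfied, while the blank teeth and $c_t$ become open.

We shall run at most $1/\eta$ rounds. The history of a node then depends only on the random choices within some distance $\varrho=\varrho(\gamma,\lambda)$ of it. In a $(\gamma,\lambda)$-regular graph $G$ of sufficiently large girth, this history has the same law as in the infinite $(\gamma,\lambda)$-regular tree $\T$. We use $G$ for counting and $\T$ for independence. At any stage, put
\[
\alpha=\mathbb E|S|/m,\qquad\sigma=\Pr[\text{a given CN is spent}],\qquad\tau=\Pr[\text{a given CN is open}].
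\]
Since $\alpha=\frac\lambda\gamma\Pr[v\in S]$ for any VN $v$, these numbers do not depend on $G$.

\subsection{Independence across fresh variable nodes}
\begin{lemma}\label{cut}
Let $F$ be a set of VNs of $\T$. Run the process on $\T$ and on $\T-F$ with the same plans and random choices. After any number of rounds, one of the following holds.

\noindent$(i)$ The two states are equal and no CN of $N(F)$ is spent.

\noindent$(ii)$ Some CN of $N(F)$ is spent in both runs.
\end{lemma}
\begin{pf}
Initially $(i)$ holds, and $(ii)$ persists once it holds. Suppose that $(i)$ holds at the start of a round. The VNs of $F$ are then fresh and outside $S$, so the same CNs are open, and the same CNs are blank, in both runs. A search passes through a VN only from a head adjacent to it. Hence each search is the same in both runs up to and including the moment when it first has a head in $N(F)$. If this happens for some search, then $(ii)$ holds after the round. Otherwise all searches agree and $(i)$ holds.
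\end{pf}

\begin{lemma}\label{step}
Let $\lambda$ be large, and suppose that $\alpha,\sigma\le1/(10\gamma)$ at the start of a round. Then a given CN is blank with probability at least $3/4$. Conditionally on its search reaching step $j$, the number of suitable VNs in that step stochastically dominates a binomial variable with $\lceil K_{j-1}\lambda/3\rceil$ trials and success probability $2^{-\gamma}q^{i_j}$. Here $q=\max\{0,(\tau-e^{-\lambda/3})/2\}$ and $0^0=1$.
\end{lemma}
\begin{pf}
A VN fails to be fresh with probability at most $\gamma\sigma\le1/10$. Fix a CN $c$ of $\T$. For each neighbor $v$ of $c$, let $D_v$ be the event that a neighbor of $v$ other than $c$ is spent in the run on $\T-v$. These $\lambda$ events depend on disjoint subtrees, so they are independent. By Lemma \ref{cut}, $D_v$ implies that $v$ is not fresh, so $\Pr[D_v]\le1/10$. By the same lemma, if $c$ is unspent and $v$ is not fresh, then $D_v$ holds. Therefore
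\[
\Pr[c\text{ is unspent and has more than }\lambda/2\text{ non-fresh neighbors}]\le2^\lambda10^{-\lambda/2}\le e^{-\lambda/3}.
\]
It follows that $c$ is blank with probability at least $1-\sigma-\gamma\alpha-e^{-\lambda/3}\ge3/4$. By symmetry among the neighbors of $c$, it also follows that $\Pr[c\text{ open},\ v\text{ fresh}]\ge q$. Hence
\begin{equation}\label{cavity}
\Pr[c\text{ open}\mid v\text{ fresh}]\ge q,\qquad\Pr[c\text{ blank}\mid v\text{ fresh}]\ge\tfrac34-\tfrac1{10}\ge\tfrac12 .
\end{equation}
Let $\nu$ be the law of the state on the component of $c$ in $\T-v$, run on its own and conditioned on $c$ being unspent. By Lemma \ref{cut}, $\nu$ is also the law of the state on this component in the run on $\T$, given that $v$ is fresh. So the bounds (\ref{cavity}) hold for $\nu$.

Now fix a root and a possible value $F$ of $F_j$. All VNs of $F$ are at distance $2j-1$ from the root. Thus $\T-F$ consists of the component of the root and $(\gamma-1)|F|$ outer components. Consider the event that the search reaches step $j$ with $F_j=F$. It is the intersection of two events: that no CN of $N(F)$ is spent, and an event determined by the state and the new random choices in the component of the root.

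By Lemma \ref{cut}, we may evaluate this intersection in the run on $\T-F$, whose components evolve independently. Given the intersection, the outer components are therefore independent with law $\nu$. By (\ref{cavity}), the members of $F$ are suitable independently, each with probability at least $2^{-\gamma}q^{i_j}$. Finally, all heads are blank, so $|F|\ge K_{j-1}(\lambda/2-1)\ge K_{j-1}\lambda/3$.
\end{pf}

\subsection{Choice of the plans}
\begin{Theorem}\label{large}
There are $C$ and $\lambda_0$, depending only on $\gamma$ and $\beta$, with the following property. For every $\lambda\ge\lambda_0$ there is $g_0$ such that every $(\gamma,\lambda)$-regular Tanner graph $G$ of girth at least $g_0$ has
\[
a_\beta(G)\le Cm\lambda^{-1/\theta}.
\]
\end{Theorem}
\begin{pf}
Put $\Gamma_0=12\cdot2^\gamma$, $j_0=\lceil2/\theta\rceil+1$ and $C_1=\theta\log\Gamma_0+\gamma j_0+3$. Choose a constant $Y\ge1$ with
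\begin{equation}\label{Y}
\theta^2\log(Y/2)-\theta^2-C_1>2(\theta+1).
\end{equation}
At the start of each round, compute $p=\beta\alpha/9$ and $y=p\lambda^{1/\theta}$. We stop as soon as $y\ge Y$.

\emph{The plans.} A round is \emph{early} if $y<1/L$. In an early round, take $i_j=0$ and $K_j=1$ for all $j$. A round is \emph{late} if $1/L\le y<Y$. In a late round, define $\vartheta$ by $\lambda p^\vartheta=\Gamma_0$. Since $|\log y|=O(\log L)$,
\begin{equation}\label{vt}
\vartheta=\theta\,\frac{L-\log\Gamma_0}{L-\theta\log y}
=\theta+\frac{\theta^2\log y-\theta\log\Gamma_0+o(1)}L .
\end{equation}
Let $f_j$ be the fractional part of $\phi+\vartheta j$. By averaging over $\phi\in[0,1)$, we can choose $\phi$ so that
\begin{equation}\label{phase}
\sum_{j=1}^tp^{-f_j}\le t\int_0^1p^{-x}\,dx\le\frac t{p\log(1/p)}=O(1/p).
\end{equation}
Take
\[
K_j=\begin{cases}\lceil\sqrt L\,p^{-f_j}\rceil,&j\ge j_0,\\ \min\{K_{j_0},\lfloor\sqrt\lambda\rfloor^j\},&j<j_0,\end{cases}
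\qquad
i_j=\begin{cases}\vartheta+f_{j-1}-f_j,&j>j_0,\\0,&j\le j_0.\end{cases}
\]
Each $i_j$ is an integer in $[0,\gamma-2]$. We have $K_{j_0}\le2L^{3/2}\lambda^{1/\theta}\le\lfloor\sqrt\lambda\rfloor^{j_0}$, so $K_j\le\sqrt\lambda\,K_{j-1}$ for $j\le j_0$. Moreover,
\begin{equation}\label{r}
r=\vartheta(t-j_0)+f_{j_0}-f_t=(\theta+o(1))t .
\end{equation}
By (\ref{counts}), every accepted comb, early or late, increases the number of open CNs by at least $\beta t/3$. Hence $\tau\ge\beta\alpha/3=3p$ at all times. In a late round $p\geq\lambda^{-1/\theta}/L$, so Lemma \ref{step} has $q\ge p$.

\emph{One round.} Suppose that $\alpha,\sigma\le1/(10\gamma)$ at the start of the round. In a late round with $j>j_0$, the binomial variable in Lemma \ref{step} has mean at least
\[
\frac{2^{-\gamma}}3\sqrt L\,p^{-f_{j-1}}\,\lambda\,p^{\vartheta+f_{j-1}-f_j}=4\sqrt L\,p^{-f_j}\ge\max\{2K_j,\sqrt L\}.
\]
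In all other cases its mean is at least $2^{-\gamma}K_{j-1}\lambda/3$, which is again at least $\max\{2K_j,\sqrt L\}$. By the Chernoff bound, a search fails with probability at most $te^{-\sqrt L/8}=o(1)$.

A comb can be rejected only if another CN within distance $4t$ of its root is active. This event is independent of the search and has probability at most $\eta(\gamma\lambda)^{2t}=o(1)$. So each CN is the root of an accepted comb with probability between $\eta/2$ and $\eta$. Counting in $G$, we obtain
\begin{equation}\label{incr}
\frac{\eta t}2\le\Delta\alpha\le\eta t,\qquad\Delta\sigma\le\eta\sum_{j=0}^{t-1}K_j .
\end{equation}

\emph{Few CNs are ever spent.} By (\ref{incr}) and the choice of $\eta$, we have $\Delta y\le1/L$. So $y$ never exceeds $Y+1$, which gives $\alpha=O(\lambda^{-1/\theta})$. Also, $y$ at most doubles in a late round.

In an early round, $\Delta\sigma\le2\Delta\alpha$. In a late round, (\ref{phase}) gives $\sum_jK_j=O(\sqrt L/p)$, and (\ref{incr}) then gives
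\[
\Delta\sigma=O\Big(\frac{\Delta y}{y\sqrt L}\Big)=O\Big(\frac{\Delta\log y}{\sqrt L}\Big).
\]
During the late rounds $\log y$ increases by $O(\log L)$ in total. Summing over the rounds so far, we get $\sigma=O(\alpha)+O(L^{-1/2}\log L)=o(1)$. By induction, the hypothesis $\alpha,\sigma\le1/(10\gamma)$ holds in every round. By (\ref{incr}), the process stops within $1/\eta$ rounds, at some value $y^*\in[Y,Y+1]$.

\emph{The deficit is repaid.} Let $\Phi=\mathbb E[\sat(S)-(1+\theta)|S|]/m$ at the end of the process. By (\ref{counts}), an accepted comb changes $\sat(S)-(1+\theta)|S|$ by $r-1-\theta t$. In an early round this is at least $-(\theta+1)t$. In a late round, by (\ref{vt}) and (\ref{r}), it is at least $\frac tL(\theta^2\log y-C_1)$. The early rounds end with $y\le2/L$. Therefore
\begin{align*}
\frac\beta9\lambda^{1/\theta}L\,\Phi
&\ge-2(\theta+1)+\sum_{\text{late rounds}}(\theta^2\log y-C_1)\,\Delta y\\
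&\ge-2(\theta+1)+\int_0^{y^*}\big(\theta^2\log(x/2)-C_1\big)\,dx .
\end{align*}
The second inequality holds because $y\ge x/2$ for $x\in[y,y+\Delta y]$ in a late round, and the integrand is negative on $(0,2/L]$. The integral equals $y^*(\theta^2\log(y^*/2)-\theta^2-C_1)$. By (\ref{Y}), $\Phi>0$.

\emph{A single outcome.} The final values of $\alpha$ and $\Phi$ depend only on $\gamma$, $\beta$ and $\lambda$. In $G$, each of $|S|$ and $\sat(S)$ is a sum of indicators, each determined by the random choices within distance $\varrho$ of one node. Their variances are thus at most $m$ times a function of $\gamma$ and $\lambda$.

As the girth tends to infinity, so does $m$. For large enough girth, Chebyshev's inequality gives an outcome with $|S|\le2\alpha m$ and $\sat(S)>(1+\theta)|S|$. By Lemma \ref{basic},
\[
a_\beta(G)\le2\alpha m\le\frac{18(Y+1)}\beta\,m\lambda^{-1/\theta},
\]
as required.
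\end{pf}

\section{Bounds for the size of ETSs with $\frac ba<1$}
We now take $\beta=1$, the case studied in \cite{AS}, and $\gamma\ge4$. Then $m\lambda^{-1/\theta}=\gamma n\lambda^{-(\gamma-1)/(\gamma-3)}$ for regular codes, and Theorems \ref{lower} and \ref{large} give the following.

\begin{Corollary}\label{opt}
Fix $\gamma\ge4$. Let $\lambda$ be sufficiently large, let $g$ be sufficiently large in terms of $\lambda$, and let $n$ be a multiple of $\lambda$ that is sufficiently large in terms of $\lambda$ and $g$. The maximum of $a_1(G)$ over all $(\gamma,\lambda)$-regular Tanner graphs with $n$ VNs and girth at least $g$ is $\Theta\big(n\lambda^{-(\gamma-1)/(\gamma-3)}\big)$. The constants depend only on $\gamma$.
\end{Corollary}

Table I lists the first cases. By Lemma \ref{basic} $(ii)$, the smallest ETSs with $\frac ba<1$ are leafless. For odd $\gamma$ they are also absorbing sets, since each of their VNs has at least $(\gamma+1)/2$ satisfied neighbors.

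\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
&$\gamma=4$&$\gamma=5$&$\gamma=6$&$\gamma=7$\\ \hline
Order in Corollary \ref{opt}&$n\lambda^{-3}$&$n\lambda^{-2}$&$n\lambda^{-5/3}$&$n\lambda^{-3/2}$\\ \hline
Girth sufficient for Theorem \ref{small}&10&6&6&6\\ \hline
\end{tabular}
\caption{Largest attainable size of the smallest ETS with $\frac ba<1$, for large $\lambda$}
\end{table}

The bounds can also be read as the length needed to meet a design target.

\begin{Corollary}
Fix $\gamma\ge5$, let $\lambda$ be sufficiently large, and let $A\ge1$. Let $n^*$ be the least length of a $(\gamma,\lambda)$-regular code of girth at least 6 with no ETS satisfying $b<a\le A$. Put $\Lambda=\lambda^2+A\lambda^{(\gamma-1)/(\gamma-3)}$. Then, for some $C=C(\gamma)$,
\[
\Lambda(\log\lambda)^{-C}\le n^*\le C\Lambda .
\]
\end{Corollary}
\begin{pf}
Girth at least 6 forces $m\ge\lambda$, and Theorem \ref{small} forces $m\ge A\lambda^{1/\theta}L^{-O(1)}$. Conversely, apply Theorem \ref{lower} with $g=6$ and $M=O(\lambda+A\lambda^{1/\theta})$. In both directions $n=\lambda m/\gamma$.
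\end{pf}

Thus the necessary length is linear in $A$. By comparison, to meet the same target through the bound of \cite{AS} for girth $2(2k+1)$, one needs $(\gamma-2)^k\ge A$. This forces $m\ge(\lambda-1)^k\ge A^{\log(\lambda-1)/\log(\gamma-2)}$.

\section{Conclusion}
For fixed $\gamma\ge3$, $0<\beta<\gamma-2$ and large $\lambda$, every $(\gamma,\lambda)$-regular LDPC code of sufficiently large girth contains an ETS with $\frac ba<\beta$ of size $O(m\lambda^{-2/(\gamma-2-\beta)})$. A random construction shows that this order is optimal. Up to a power of $\log\lambda$, the same upper bound holds for girth greater than $4\lceil2/(\gamma-2-\beta)\rceil$.

The results are asymptotic in $\lambda$, and the proofs do not give useful constants for short codes. We have not settled whether the logarithmic factor in Theorem \ref{small} can be removed, or whether girth 6 suffices there when $\beta>\gamma-4$.

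\begin{thebibliography}{99}
\bibitem{AS} F. Amirzade and M.-R. Sadeghi, ``Analytical lower bounds for the size of elementary trapping sets of variable-regular LDPC codes with any girth and irregular ones with girth 8,'' arXiv:1706.01703.
\bibitem{HB} Y. Hashemi and A. H. Banihashemi, ``Lower bounds on the size of smallest elementary and non-elementary trapping sets in variable-regular LDPC codes,'' \emph{IEEE Commun. Lett.}, vol. 21, 2017.
\bibitem{DB} A. Dehghan and A. H. Banihashemi, ``From cages to trapping sets and codewords: A technique to derive tight upper bounds on the minimum size of trapping sets and minimum distance of LDPC codes,'' arXiv:1711.10539.
\bibitem{Xiong} H. Xiong \emph{et al.}, ``Theoretical bounds for the size of elementary trapping sets by graphic methods,'' arXiv:2307.02737.
\bibitem{Zhao} Z. Zhao, H. Xiong, Z. Ye, L. Li and G. Yan, ``Tur\'an-theoretic bounds on several elementary trapping sets in LDPC codes,'' arXiv:2604.12332.
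\bibitem{MSW} O. Milenkovic, E. Soljanin and P. Whiting, ``Asymptotic spectra of trapping sets in regular and irregular LDPC code ensembles,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, pp. 39--55, 2007.
\bibitem{Feige} U. Feige, ``Small linear dependencies for binary vectors of low weight,'' in \emph{Building Bridges}, Springer, 2008.
\bibitem{GKM} V. Guruswami, P. K. Kothari and P. Manohar, ``Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random,'' in \emph{Proc. STOC}, 2022.
\bibitem{HKM} J.-T. Hsieh, P. K. Kothari and S. Mohanty, ``A simple and sharper proof of the hypergraph Moore bound,'' in \emph{Proc. SODA}, 2023.
\bibitem{BKNPW} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti and R. Wang, ``The hypergraph Moore bound,'' arXiv:2607.14068.
\bibitem{SH} A. Schmidhuber and M. B. Hastings, ``A spectral proof of the hypergraph Moore bound,'' arXiv:2607.26028.
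\bibitem{JST} O. Janzer, B. Sudakov and I. Tomon, ``Small subgraphs with large average degree,'' arXiv:2207.02170.
\bibitem{HJJS} Z. Hunter, B. Janzer, O. Janzer and B. Sudakov, ``Small subgraphs of large minimum degree,'' arXiv:2610.26763.
\bibitem{KW} P. Kuang and Y. Wang, ``A phase transition for small dense subhypergraphs,'' arXiv:2609.23720.
\bibitem{JST2} O. Janzer, B. Sudakov and I. Tomon, ``Regular subgraphs of linear hypergraphs,'' arXiv:2208.10457.
\bibitem{HB2} Y. Hashemi and A. H. Banihashemi, ``New characterization and efficient exhaustive search algorithm for elementary trapping sets of variable-regular LDPC codes,'' arXiv:1510.04954.
\bibitem{BC} B. Bukh and D. Conlon, ``Rational exponents in extremal graph theory,'' \emph{J. Eur. Math. Soc.}, vol. 20, pp. 1747--1757, 2018.
\bibitem{LW} J. Lauer and N. Wormald, ``Large independent sets in regular graphs of large girth,'' \emph{J. Combin. Theory Ser. B}, vol. 97, 2007.
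\bibitem{HW} C. Hoppen and N. Wormald, ``Local algorithms, regular graphs of large girth, and random regular graphs,'' arXiv:1308.0266.
\bibitem{ES} P. Erd\H{o}s and J. Spencer, ``Lopsided Lov\'asz local lemma and Latin transversals,'' \emph{Discrete Appl. Math.}, vol. 30, 1991.
\bibitem{HS} D. G. Harris and A. Srinivasan, ``A constructive Lov\'asz local lemma for permutations,'' \emph{Theory of Computing}, vol. 13, 2017.
\end{thebibliography}
\end{document}
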